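# Two-Worker Convex Optimization: Exact Bit Complexity and Optimal Contraction Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two workers each hold a smooth convex function and want to minimize the strongly convex sum. We determine how many bits they must exchange in high dimension, including the leading constant. If both functions have condition number $\kappa>1$, then locating the minimizer to within $\varepsilon$ costs
$$\frac{(\sqrt\kappa+1)^2}{2\sqrt\kappa}\,\log_2\frac1\varepsilon+O(1)$$
bits per coordinate. For functions with different constants, the role of $\kappa$ is played by a cross-ratio. We also find, in closed form, the best contraction factor per message at every bit rate, and hence the whole trade-off between bits and rounds. The lower bounds hold for all randomized protocols, with unlimited local computation and no span assumption. They are attained by Peaceman–Rachford splitting in which each worker compresses the difference between its output and a public shift. The same formulas give the communication complexity of finding the fixed point of two composed contractions.

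## 1 INTRODUCTION

The subject of this paper is the problem
$$x^\star=\operatorname*{argmin}_{x\in\mathbb R^d}\ \big[f_1(x)+f_2(x)\big],\tag{$\star$}$$
in which only worker $i$ knows the loss $f_i$. Local computation is free, and every transmitted bit is counted. In this section, until the summary of contributions, both losses are $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$.

**Counting bits.** Tsitsiklis and Luo (1987) introduced this question. They proved that $\Omega(d\log\frac1\varepsilon)$ bits are necessary and gave a protocol based on gradient descent. Alistarh and Korhonen (2021) extended the lower bound to randomized protocols and many workers, and improved the upper bound. They left the dependence on $\kappa$ open. Vempala et al. (2020) and Ghadiri et al. (2024) studied related questions for regression and for linear and convex programs.

**Methods with compression.** Linear convergence at a constant number of bits per coordinate can be obtained by compressing differences from a learned reference vector. This was done for gradients by Mishchenko et al. (2019) and Horváth et al. (2019), and for iterates by Chraibi et al. (2019). Shulgin and Richtárik (2022) treat both cases as shifted compression. Accelerated variants need $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds at constant compression variance (Li et al., 2020; Tyurin and Richtárik, 2023).

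**Restricted lower bounds.** Arjevani and Shamir (2015) and He et al. (2023) proved lower bounds on rounds that grow as $\sqrt\kappa$. These bounds require the iterates to lie in prescribed linear spans. They do not cover a worker that encodes arbitrary features of its loss.

**Contraction factors.** A finer question is which convergence factor is possible at $R$ bits per coordinate and message. Lin et al. (2022) studied it for one worker and a server. They showed that quantized gradient descent can attain $\max\{\frac{\kappa-1}{\kappa+1},2^{-R}\}$ in high dimension, and that this is optimal within a class of such methods. Their worker holds the entire objective. We are not aware of an exact answer when the objective is split.

**Table 1.** Bounds on the coefficient of $d\log_2\frac1\varepsilon$ in the cost of $(\star)$.

| Reference | Lower bound | Upper bound |
|---|---|---|
| Tsitsiklis and Luo (1987) | $\Omega(1)$ | $O(\kappa\log(\kappa d))$ |
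| Alistarh and Korhonen (2021) | $\Omega(1)$ | $O(\kappa\log\kappa)$ |
| Accelerated methods with $O(d)$-bit compressors | – | $O(\sqrt\kappa)$ |
| Corollary 1 (this work, $d\to\infty$) | $\dfrac{(\sqrt\kappa+1)^2}{2\sqrt\kappa}$ | $\dfrac{(\sqrt\kappa+1)^2}{2\sqrt\kappa}$ |

**Summary of contributions.** Let $f_i$ have constants $\mu_i<L_i$, and put
$$\chi=\frac{(L_1+\mu_2)(L_2+\mu_1)}{(\mu_1+\mu_2)(L_1+L_2)},\qquad \gamma^2=\frac{\sqrt\chi-1}{\sqrt\chi+1}.\tag{1}$$
For equal constants, $\sqrt\chi=\frac{\kappa+1}{2\sqrt\kappa}$ and $\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

**1. Exact bit complexity.** In high dimension, $(\star)$ costs $(1+\sqrt\chi)\log_2\frac1\varepsilon+O(1)$ bits per coordinate. The lower bound allows any number of rounds.

**2. Exact contraction factors.** Contracting the error by a factor $\rho\in(\gamma,1)$ per message costs
$$R(\rho)=\frac12\log_2\frac{\rho^{-2}-\gamma^2}{\rho^{2}-\gamma^2}\tag{2}$$
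bits per coordinate and message.

**3. One optimal method.** A single algorithm attains the entire curve (2). Only the rate of its compressor changes.

## 2 THE FRAMEWORK

### 2.1 Protocols

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu_i$-strongly convex and $L_i$-smooth, and $\|\nabla f_i(0)\|\le1$. The constants are public and satisfy $0\le\mu_i<L_i$ and $\mu_1+\mu_2>0$.

The numerator of $\chi$ exceeds its denominator by $(L_1-\mu_1)(L_2-\mu_2)$. So $\chi>1$, and we take $\gamma\in(0,1)$. The symbols $C,C_0,C_1,D$ denote constants that depend only on $\mu_1,L_1,\mu_2,L_2$.

**Definition 1 (Protocol).** The workers share a random string. This string and the transcript determine who sends the next bit and when communication stops. Each bit is a measurable function of the sender's loss, the transcript and the string. A *message* is a maximal run of bits from one worker. At the end, worker 2 computes a point $\hat x$ from all that it knows.

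For $N\in\{1,2,\dots\}\cup\{\infty\}$, let $\mathsf{CC}_d(\varepsilon,N)$ be the least worst-case number of bits among protocols that use at most $N$ messages and achieve $\Pr(\|\hat x-x^\star\|\le\varepsilon)\ge2/3$ on every input satisfying Assumption 1. It is $\infty$ if there is no such protocol.

### 2.2 Reduction to Two Contractions

Solving $(\star)$ amounts to intersecting the graphs $g=\nabla f_1(x)$ and $g=-\nabla f_2(x)$. A change of variables turns both into graphs of contractions.

**Lemma 1 (Change of variables).** *There is an invertible matrix $\Theta=(c_{ij})\in\mathbb R^{2\times2}$, depending only on the $\mu_i$ and $L_i$, with the following property. In the variables*
$$u=c_{11}x+c_{12}g,\qquad v=c_{21}x+c_{22}g,$$
*the two graphs are $v=T_1(u)$ and $u=T_2(v)$, where $T_1,T_2:\mathbb R^d\to\mathbb R^d$ are $\gamma$-Lipschitz.*

We write $(u^\star,v^\star)=\Theta(x^\star,\nabla f_1(x^\star))$ for the intersection point.

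Alternating $T_1$ and $T_2$ is Peaceman–Rachford splitting (Lions and Mercier, 1979). For equal constants, its factor $\gamma$ is given by Giselsson and Boyd (2017). Normalizing two spectral intervals by a Möbius map is classical in the theory of alternating direction methods (Wachspress, 1966), and Briceño-Arias and Roldán (2026) treat the splitting with unequal constants. We prove Lemma 1 because the lower bound uses the construction.

### 2.3 The Algorithm

**Definition 2 (Unbiased compressor).** A random map $\mathcal Q$ belongs to $\mathbb U(\omega,\nu)$ if $\mathbf E\mathcal Q(z)=z$ and $\mathbf E\|\mathcal Q(z)\|^2\le(1+\omega)(\|z\|^2+\nu)$ for all $z$.

The small term $\nu$ accounts for rounding the norm of $z$. For $\nu=0$, the next inequality is the shift recursion of Horváth et al. (2019), in the form that Shulgin and Richtárik (2022) apply to compressed iterates.

**Lemma 2 (Shift update).** *Let $\mathcal Q\in\mathbb U(\omega,\nu)$ and $\alpha=1/(1+\omega)$. For all $h,z,z^\star\in\mathbb R^d$,*
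$$\mathbf E\|h+\alpha\mathcal Q(z-h)-z^\star\|^2\le(1-\alpha)\|h-z^\star\|^2+\alpha\|z-z^\star\|^2+\nu .$$

In the following method, each worker's shift is also the point at which the other worker evaluates its map.

> **Algorithm 1: Peaceman–Rachford with Shifts (PR-SHIFT)**
>
> **Parameters:** $\mathcal Q\in\mathbb U(\omega,\nu)$, step-size $\alpha=1/(1+\omega)$, number of messages $N$.
>
> 1. Both workers set $u=v=0$.
> 2. For $t=1,\dots,N$, using fresh randomness:
>    - If $t$ is odd, worker 1 sends $m=\mathcal Q(T_1(u)-v)$, and both set $v\leftarrow v+\alpha m$.
>    - If $t$ is even, worker 2 sends $m=\mathcal Q(T_2(v)-u)$, and both set $u\leftarrow u+\alpha m$.
> 3. Both output the first component $\hat x$ of $\Theta^{-1}(u,v)$.

## 3 THE COST OF CONTRACTION

Extend (2) by $R(\rho)=\infty$ for $\rho\le\gamma$. For $\delta\in(0,1)$, define
$$F_N(\delta)=N\,R(\delta^{1/N}),\qquad F_\infty(\delta)=\frac{2}{1-\gamma^2}\log_2\frac1\delta=(1+\sqrt\chi)\log_2\frac1\delta .$$
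Then $F_N\ge F_\infty$ and $F_N\to F_\infty$ as $N\to\infty$. This and all other proofs are in the Supplementary Material.

### 3.1 Upper Bound

**Theorem 1 (PR-SHIFT).** *Let Assumption 1 hold and let $\rho\in(\gamma,1)$. If $\frac{\omega}{1+\omega}\le4^{-R(\rho)}$, then Algorithm 1 satisfies*
$$\mathbf E\|\hat x-x^\star\|^2\le C_0\,(\rho^{2N}+N\nu).$$

Random spherical codes of rate $R$ achieve $\frac\omega{1+\omega}\le4^{-R}+o(1)$ as $d\to\infty$. Such codes go back to Shannon (1959); see Albasyoni et al. (2020) for their use in gradient compression. They give the following bound.

**Theorem 2 (Achievability).** *There is a constant $C\ge1$ such that, for all $\varepsilon\in(0,1)$ and all $N\le\infty$,*
$$\limsup_{d\to\infty}\ \mathsf{CC}_d(\varepsilon,N)/d\ \le\ F_N(\varepsilon/C).$$

### 3.2 Lower Bound

**Theorem 3 (Converse).** *There is a constant $C\ge1$ such that, for all $\varepsilon\in(0,1/C)$ and all $N\le\infty$,*
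$$\liminf_{d\to\infty}\ \mathsf{CC}_d(\varepsilon,N)/d\ \ge\ F_N(C\varepsilon).$$
*This holds even for quadratic losses, and with $2/3$ replaced by any fixed positive success probability.*

In the hard instance, the linear part of each $T_i$ is $\gamma$ times a random reflection. We show that every protocol has implicit shifts: estimates of $u^\star$ and $v^\star$ that can be read from its transcript, up to scalar coefficients. Worker 1 cannot improve the estimate of $u^\star$ by using its own input, and worker 2 cannot improve that of $v^\star$. A determinant estimate charges each improvement of the estimates to the length of the transcript. The result is the error recursion of Algorithm 1 with varying rates, and convexity shows that equal rates are best.

The induction in Lemma 6 follows the pattern of pointer chasing and alternating extraction (Nisan and Wigderson, 1993; Dziembowski and Pietrzak, 2007). Its conclusion is a conditional form of asymptotic freeness (Voiculescu, 1991). The scalar recursion resembles that of Gaussian sequential rate-distortion theory (Tatikonda et al., 2004), although here the protocol itself generates the source.

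### 3.3 The Exact Complexity

The constants in Theorems 2 and 3 do not depend on $N$. Taking $N=\infty$ gives the main result.

**Corollary 1 (Bit complexity).** *As $\varepsilon\to0$, both $\liminf_d$ and $\limsup_d$ of $\mathsf{CC}_d(\varepsilon,\infty)/d$ equal*
$$(1+\sqrt\chi)\log_2\frac1\varepsilon+O(1).$$

Since $\chi\le(L_2+\mu_1)/(\mu_1+\mu_2)$, the leading coefficient stays bounded as $L_1\to\infty$. One well-conditioned loss is enough.

**Bits and rounds.** With $N$ messages and $NR$ bits per coordinate in total, the theorems show that the best accuracy in high dimension is $\rho^N$, up to a factor independent of $N$ and $R$. Here $\rho$ is the positive root of
$$\rho^4=4^{-R}+(1-4^{-R})\,\gamma^2\rho^2 .$$
As $\chi\to\infty$, the ratio $\ln\gamma/\ln\rho$ tends to $(4^R+1)/(4^R-1)$. So on ill-conditioned problems, one bit per coordinate requires $5/3$ times as many messages as uncompressed splitting, and two bits require $17/15$ times as many.

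**Fixed points.** Suppose that the workers instead hold arbitrary $\gamma$-Lipschitz maps with $\|T_i(0)\|\le1$, and that worker 2 must approximate the fixed point of $T_1\circ T_2$. An example is a two-player game with contractive best responses. Both proofs work directly with the maps $T_i$, so Theorems 2 and 3 hold for this problem too.

**Scope.** The dimension tends to infinity with the other parameters fixed, and the proof of Theorem 3 gives no explicit threshold for $d$. Theorem 2 uses shared randomness and codebooks of exponential size. We do not determine the constant for deterministic protocols or for more than two workers.

## References

- A. Albasyoni, M. Safaryan, L. Condat, P. Richtárik. Optimal gradient compression for distributed and federated learning. Preprint, 2020.
- D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021. arXiv:2010.08222.
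- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- L. Briceño-Arias, F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. Preprint, 2026.
- S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim, M. Takáč. Distributed fixed point methods with compressed iterates. Preprint, 2019.
- S. Dziembowski, K. Pietrzak. Intrusion-resilient secret sharing. FOCS, 2007.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control, 2017.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.
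- S. Horváth, D. Kovalev, K. Mishchenko, S. Stich, P. Richtárik. Stochastic distributed learning with gradient quantization and variance reduction. Preprint, 2019.
- Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
- C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. IEEE Trans. Inform. Theory, 2022.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. Preprint, 2019.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
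- C. Shannon. Probability of error for optimal codes in a Gaussian channel. Bell Syst. Tech. J., 1959.
- E. Shulgin, P. Richtárik. Shifted compression framework: generalizations and improvements. UAI, 2022.
- S. Tatikonda, A. Sahai, S. Mitter. Stochastic linear control over a communication channel. IEEE Trans. Automat. Control, 2004.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- A. Tyurin, P. Richtárik. 2Direction: theoretically faster distributed training with bidirectional communication compression. NeurIPS, 2023.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
- D. Voiculescu. Limit laws for random matrices and free products. Invent. Math., 1991.
- E. Wachspress. *Iterative Solution of Elliptic Systems*. Prentice-Hall, 1966.

# Supplementary Material

## A BASIC FACTS

**Smoothness and strong convexity** (Nesterov, 2004, Theorem 2.1.12). If $f$ is $\mu$-strongly convex and $L$-smooth, $\Delta x=x-x'$ and $\Delta g=\nabla f(x)-\nabla f(x')$, then
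$$\langle\Delta g-\mu\Delta x,\ L\Delta x-\Delta g\rangle\ge0.\tag{3}$$

**Spherical caps** (Shannon, 1959). For $y$ uniform on the unit sphere of $\mathbb R^d$ and fixed $\tau\in(0,1)$,
$$\Pr(y_1\ge\tau)=(1-\tau^2)^{d/2}e^{o(d)}.\tag{4}$$

**Random reflections.** A *random reflection* is $U=2P-I$, where $P$ is the orthogonal projection onto a uniformly random subspace of dimension $r=\lfloor d/2\rfloor$. The *block* of $U$ on a subspace $S$ is the operator $P_SU|_S$. For a fixed $S$ of dimension $m\le r$, the block of $P$ has the matrix beta distribution (Muirhead, 1982, Section 3.3). Equivalently, the block $M$ of $U$ has density proportional to
$$\det(I+M)^{(r-m-1)/2}\det(I-M)^{(d-r-m-1)/2}\tag{5}$$
on the symmetric matrices with $\|M\|<1$.

**Limits along an ultrafilter.** An ultraproduct of Hilbert spaces is a Hilbert space. A tight sequence of probability measures $\pi_d$ on a Euclidean space has a weak limit $\pi$ along any ultrafilter. By the portmanteau theorem, $\pi(O)\le\lim\pi_d(O)$ for open $O$, and the reverse inequality holds for closed sets.

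**The rate function.** For $|\ell|<\ln\gamma^{-2}$, let
$$\varphi(\ell)=\ln(e^\ell-\gamma^2),\qquad\psi(\ell)=\varphi(\ell)-\varphi(-\ell).$$
Then $R(\rho)=\psi(2\ln\frac1\rho)/\ln4$. The function $\varphi$ is concave, and
$$\psi'(\ell)=2\sum_{j\ge0}\gamma^{2j}\cosh(j\ell).$$
So $\psi'$ is positive, even, and increasing in $|\ell|$. In particular, $\psi$ is increasing and convex for $\ell\ge0$, with $\psi(0)=0$ and $\psi'(0)=2/(1-\gamma^2)$. This gives $F_N\ge F_\infty$ and $F_N\to F_\infty$. For $m\ge0$, the sum $\psi(m+h)+\psi(m-h)$ is nondecreasing in $h\ge0$, so
$$\psi(\ell)+\psi(\ell')\ge2\psi\big(\tfrac{\ell+\ell'}2\big)\qquad\text{whenever }\ell+\ell'\ge0.\tag{6}$$

## B PROOFS

### B.1 Proof of Lemma 1

The cross-ratio $\frac{(z_2-z_4)(z_1-z_3)}{(z_1-z_4)(z_2-z_3)}$ equals $\chi$ for the points $(\mu_1,L_1,-L_2,-\mu_2)$. For the points $(-\gamma,\gamma,1/\gamma,-1/\gamma)$ it equals $\big(\frac{1+\gamma^2}{1-\gamma^2}\big)^2$, which is also $\chi$. Hence a real Möbius map $z\mapsto\frac{c_{21}+c_{22}z}{c_{11}+c_{12}z}$ sends the first quadruple to the second. Its matrix $\Theta$ therefore maps lines as follows:
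$$\begin{aligned}g=\mu_1x\ &\mapsto\ v=-\gamma u,&\qquad g=L_1x\ &\mapsto\ v=\gamma u,\\ g=-\mu_2x\ &\mapsto\ u=-\gamma v,& g=-L_2x\ &\mapsto\ u=\gamma v.\end{aligned}\tag{7}$$

Two binary quadratic forms with the same two null lines are proportional. Summing over coordinates,
$$\begin{aligned}\gamma^2\|u\|^2-\|v\|^2&=k_1\langle g-\mu_1x,\ L_1x-g\rangle,\\ \gamma^2\|v\|^2-\|u\|^2&=k_2\langle -g-\mu_2x,\ L_2x+g\rangle.\end{aligned}\tag{8}$$
Evaluating the first identity on $g=-\mu_2x$ and the second on $g=\mu_1x$ shows that $k_1,k_2>0$. By (3), any two points of the first graph satisfy $\|\Delta v\|\le\gamma\|\Delta u\|$, and any two points of the second satisfy $\|\Delta u\|\le\gamma\|\Delta v\|$.

It remains to show that $T_1$ is defined everywhere. For $z\in[\mu_1,L_1]$, (8) gives $\|v\|\le\gamma\|u\|$ on $g=zx$. Since $\Theta$ is invertible, $c_{11}+c_{12}z\ne0$ on this interval. So $\frac{c_{11}}2\|x\|^2+c_{12}f_1(x)$ is strongly convex or strongly concave, and its gradient $x\mapsto u$ is a bijection. The argument for $T_2$ is the same. ∎

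### B.2 Proof of Lemma 2 and Theorem 1 (PR-SHIFT)

Since $\alpha^2(1+\omega)=\alpha\le1$, the left side in Lemma 2 is at most
$$\|h-z^\star\|^2+\alpha\big(2\langle z-h,h-z^\star\rangle+\|z-h\|^2\big)+\nu.$$
The expression in parentheses equals $\|z-z^\star\|^2-\|h-z^\star\|^2$. This proves the lemma.

Assumption 1 gives $\|x^\star\|\le2/(\mu_1+\mu_2)$ and $\|\nabla f_1(x^\star)\|\le1+L_1\|x^\star\|$. Hence $\|u^\star\|,\|v^\star\|\le D$. Let $\sigma_t$ be the mean squared error of the shift updated by message $t$, with $\sigma_{-1}=\|v^\star\|^2$ and $\sigma_0=\|u^\star\|^2$. Lemmas 1 and 2 give
$$\sigma_t\le(1-\alpha)\sigma_{t-2}+\alpha\gamma^2\sigma_{t-1}+\nu.$$
The hypothesis $1-\alpha\le4^{-R(\rho)}$ is equivalent to $1-\alpha+\alpha\gamma^2\rho^2\le\rho^4$. By induction, $\sigma_t\le D^2\rho^{2t}+\max(t,0)\,\nu$. Finally, $\mathbf E\|\hat x-x^\star\|^2\le\|\Theta^{-1}\|^2(\sigma_{N-1}+\sigma_N)$ and $\rho^{-2}\le\gamma^{-2}$. ∎

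### B.3 Proof of Theorem 2 (Achievability)

Let $N$ be finite, $C^2=\max(1,4C_0)$ and $\rho=(\varepsilon/C)^{1/N}$. There is nothing to prove if $\rho\le\gamma$. Otherwise fix $R>R(\rho)$.

For each message, draw $2^{\lceil Rd\rceil}$ independent uniform unit vectors from the shared randomness. To compress $z$, send two items:

- the index of the vector $y$ that maximizes $\langle y,z\rangle$;
- an independent unbiased rounding $\hat r$ of $\|z\|$ to an adjacent multiple of $1/d$.

Let $m_d=\mathbf E\langle y,z/\|z\|\rangle$, which is the same for all $z\ne0$, and set $\mathcal Q(z)=\hat ry/m_d$. Rotational symmetry gives $\mathbf E\mathcal Q(z)=z$. Also $\mathbf E\|\mathcal Q(z)\|^2\le(\|z\|^2+d^{-2})/m_d^2$. So $\alpha=m_d^2$ and $\nu=d^{-2}$.

By (4), if $\tau^2<1-4^{-R}$, then some codeword has correlation at least $\tau$ with $z$, with probability tending to one. Hence $1-m_d^2\le4^{-R(\rho)}$ for large $d$. Theorem 1 then gives $\mathbf E\|\hat x-x^\star\|^2\le\varepsilon^2/3$ for large $d$, and Markov's inequality gives success probability at least $2/3$.

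To count the bits, note that $\|\alpha\mathcal Q(z)\|\le\|z\|+1$. If both shifts have error at most $\Delta$, then the next input $z$ has norm at most $2\Delta$, and the next error is at most $3\Delta+1$. So all inputs are bounded independently of $d$, and $\hat r$ takes $O(\log d)$ bits. The total is $NRd+o(d)$. Let $R\downarrow R(\rho)$. The case $N=\infty$ follows from $F_N\to F_\infty$. ∎

### B.4 Proof of Theorem 3 (Converse)

#### B.4.1 The hard instance

Let $U_1,U_2$ be independent random reflections, and let $e$ be a fixed vector. Put
$$T_1(u)=e+\gamma U_1u,\qquad T_2(v)=e+\gamma U_2v.$$
By (7), applied on each eigenspace of $U_i$, these maps come from quadratics $f_i$ with Hessians
$$\tfrac{L_i+\mu_i}2I+\tfrac{L_i-\mu_i}2U_i.$$
The norms $\|\nabla f_i(0)\|$ are at most a constant times $\|e\|$. We take $\|e\|\le1$ to be a positive constant, independent of $d$, for which Assumption 1 holds.

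Suppose that for infinitely many $d$ there is a protocol with at most $N$ messages, at most $Bd$ bits, and success probability at least $\delta_0>0$. We must show that $B\ge F_N(C\varepsilon)$. Fix the random string so that the success probability over $(U_1,U_2)$ is at least $\delta_0$. The protocols are now deterministic.

#### B.4.2 The limit space

Fix a free ultrafilter on these dimensions. All limits in $d$ are taken along it. Let $\mathcal H$ consist of the $L^2$-bounded sequences of random vectors $x=(x_d(U_1,U_2))$, with inner product $\lim\mathbf E\langle x_d,y_d\rangle$ and null sequences identified with zero. It is an ultraproduct of Hilbert spaces. The symbols $\perp$ and $\ominus$ refer to $\mathcal H$, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ remain Euclidean.

Each $U_i$ acts on $\mathcal H$ as a self-adjoint unitary. A *multiplier* is a uniformly bounded sequence of real random variables. Multipliers may depend on both inputs.

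For a finite list of such sequences, the random Gram matrices are bounded in $L^1$, so their laws have a weak limit. We call it the *Gram law* of the list. It depends continuously on the elements of $\mathcal H$ in the list. Below, **a.s.** means almost surely under the Gram law of the vectors involved.

Linear relations in $\mathcal H$ hold a.s. If $x\perp\xi y$ for every multiplier $\xi$, then $\langle x,y\rangle=0$ a.s., as one sees by taking $\xi=\operatorname{sign}\langle x,y\rangle$.

A *record* $\Pi$ is a sequence of partitions of the input space into at most $2^{Kd}$ measurable rectangles, where $K$ does not depend on $d$. We also write $\Pi$ for the cell containing the input. Every prefix of the transcript defines a record. Given $\Pi$, the matrices $U_1$ and $U_2$ are independent.

A record defines three subspaces of $\mathcal H$. Each is the closed linear span of the vectors $\xi w$, where $\xi$ is a multiplier, $\|w\|\le1$, and $w$ is:

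- a function of $\Pi$, for the public space $\mathcal K$;
- a function of $(U_i,\Pi)$, for the space $\mathcal W_i$ of worker $i=1,2$.

All three are invariant under multipliers. Moreover, $\mathcal K\subseteq\mathcal W_i$ and $U_i\mathcal W_i=\mathcal W_i$. Refining the record can only enlarge the spaces. Lemmas 4–6 also hold with the workers exchanged.

#### B.4.3 The cost of a public subspace

For a finite list $w$ of vectors, let $M_i$ be the block of $U_i$ on their span, and put
$$J_i(w)=-\tfrac14\log_2\det(I-M_i^2)\in[0,\infty].$$
This is a function of the Gram matrix of $(w,U_iw)$. It is also defined on limits of such matrices, where $U_i$ is an isometry from the span of $w$ and has a symmetric block.

By interlacing of singular values, $J_i$ is nondecreasing in the span. So it is the maximum of its values on linearly independent sublists, and is therefore lower semicontinuous in the Gram matrix. Since $4\ln2<3$, we also have $J_i\ge\|M_i\|_F^2/3$.

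**Lemma 3.** *Let $Z$ be auxiliary randomness independent of $(U_1,U_2)$. Let $w$ be a finite list of $L^2$-bounded sequences, which may depend on $Z$. Suppose that $w$ can be approximated arbitrarily well, in $\lim\mathbf E\|\cdot\|^2$, by lists that each lie in a random subspace $S$ such that*

- *$\dim S$ is bounded independently of $d$;*
- *for each value of $Z$, $S$ takes at most $2^{\beta d+o(d)}$ values.*

*Then $J_1(w)+J_2(w)\le\beta$ a.s. In particular, this holds for every list in $\mathcal K$ if $\Pi$ has at most $2^{\beta d}$ cells.*

*Proof.* Fix a subspace $S$ of dimension $m$ and a number $c\in(0,1)$. Multiply (5) by $2^{cdJ_i(S)}=\det(I-M^2)^{-cd/4}$. For large $d$, the two resulting exponents are nonnegative and differ by at most $1/2$. So the product is at most $2^{m/2}$. The integral of (5) is at least $d^{-O_m(1)}$, by restriction to $\|M\|\le1/d$. Hence $\mathbf E\,2^{cdJ_i(S)}\le d^{O_m(1)}$.

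Now let $S$ be random as in the statement, and let $\tau>0$. Condition on $Z$. Independence of $U_1$ and $U_2$, Markov's inequality and a union bound give
$$\Pr\big(J_1(S)+J_2(S)>\beta+\tau\big)\le2^{\beta d-c(\beta+\tau)d+o(d)}.$$
This tends to zero if $c$ is close enough to one.

By lower semicontinuity, $J_1+J_2>\beta+\tau$ is an open condition on Gram matrices. By monotonicity and the portmanteau theorem, it has probability zero under the Gram law of each approximating list. A second use of the portmanteau theorem gives the same for $w$. Let $\tau\downarrow0$. ∎

#### B.4.4 What a worker cannot predict

**Lemma 4.** *If $x\in\mathcal W_2\ominus\mathcal K$, then $x\perp\mathcal W_1$.*

*Proof.* Let $\xi w$ be a generator of $\mathcal W_1$ with $|\xi|\le1$. Approximate $x$ within $\tau$ by a finite sum $x'=\sum_l\xi_lw_l$ of generators of $\mathcal W_2$. Let $S$ be spanned by the top $m$ eigenvectors of all the matrices $\mathbf E[w_lw_l^\top\mid\Pi]$. Each of these matrices has trace at most one, so conditional independence gives
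$$\mathbf E\langle w_l,(I-P_S)w\rangle^2\le1/m.$$
The subspace $S$ is a function of $\Pi$ and has bounded dimension. Hence $\xi P_Sw\in\mathcal K$, and this vector is orthogonal to $x$. Therefore
$$|\lim\mathbf E\langle x,\xi w\rangle|=|\lim\mathbf E\langle x,\xi(I-P_S)w\rangle|\le\tau+m^{-1/2}\sum_l\sup|\xi_l|.$$
Let $m\to\infty$ and then $\tau\to0$. ∎

The next lemma limits what a short conversation can reveal about the action of $U_1$ on a direction that worker 1 could not predict.

**Lemma 5.** *Let the record $\Pi'$ split each cell of $\Pi$ into at most $2^{\eta d+o(d)}$ cells, where $\eta\ge0$, and mark its spaces with primes. If $x,y\in\mathcal W_2'$ and $x\perp\mathcal W_1$, then*
$$|\langle U_1x,y\rangle|\le\sqrt{3\eta}\,\|x\|\,\|y\|\quad\text{a.s.}$$

*Proof.* Suppose not. Then there are $\tau>0$ and $\vartheta>\sqrt{3\eta}$ such that the events
$$E=\big\{\|x\|>\tau,\ \|y\|>\tau,\ |\langle U_1x,y\rangle|>\vartheta\|x\|\|y\|\big\}$$
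satisfy $\lim\Pr(E)=p>0$. After applying multipliers, we may assume that $x$ and $y$ are unit vectors on $E$ and vanish elsewhere.

Fix $m$. For each cell $X_\pi\times Y_\pi$ of $\Pi$ of positive probability, draw $V_\pi^1,\dots,V_\pi^m$ from the law of $U_2$ conditioned on $Y_\pi$. All these draws are independent of each other and of the input. Call this table $Z$, and put $V^j=V^j_\Pi$.

Each pair $(U_1,V^j)$ has the law of $(U_1,U_2)$ and lies in the cell $\Pi$. Given $(U_1,\Pi)$, the $V^j$ are independent and identically distributed. Let $x^j,y^j$ be the values of $x,y$ at $(U_1,V^j)$. We make three observations.

*(a)* By Jensen's inequality, all $m$ pairs lie in $E$ with probability at least $\Pr(E)^m$. So, with Gram-law probability at least $p^m$, all the $x^j,y^j$ are unit vectors and $|\langle U_1x^j,y^j\rangle|\ge\vartheta$.

*(b)* Let $j\ne l$. Given $(V^l_\pi)_\pi$, the vector $x^l$ is a function of $(U_1,\Pi)$. Hence
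$$\mathbf E|\langle x^j,x^l\rangle|\le\sup_{\|w\|\le1}\mathbf E|\langle x,w(U_1,\Pi)\rangle|.$$
The right side has limit zero: choose a near-maximizer for each $d$ and use $x\perp\mathcal W_1$. So the $x^j$ are a.s. orthogonal.

*(c)* Approximate $x$ and $y$ by finite sums of generators $\xi_lw_l(U_2,\Pi')$, and evaluate these sums at $(U_1,V^j)$. The resulting approximations of $x^j,y^j$ lie in the span of the vectors $w_l(V^j,\Pi'(U_1,V^j))$. Given $Z$, this span is determined by $\Pi$ and by $m$ of its subcells. By Lemma 3, $J_1(x^1,y^1,\dots,x^m,y^m)\le K+m\eta$ a.s.

On the event in (a), the block of $U_1$ on the span of these vectors satisfies $\|M_1\|_F^2\ge\sum_j\|M_1x^j\|^2\ge m\vartheta^2$. Thus $m\vartheta^2/3\le K+m\eta$, which is false for large $m$. ∎

**Lemma 6.** *For every record and every $x\in\mathcal W_2\ominus\mathcal K$, each of the vectors*
$$U_1x,\quad U_2U_1x,\quad U_1U_2U_1x,\quad\dots$$
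*is orthogonal to both $\mathcal W_1$ and $\mathcal W_2$.*

*Proof.* We use induction on the length of the word, for all records and both workers at once.

By Lemma 4, $x\perp\mathcal W_1$, and hence $U_1x\perp\mathcal W_1$. Lemma 5 with $\Pi'=\Pi$ and $\eta=0$ gives $\langle U_1x,y\rangle=0$ a.s. for each generator $y$ of $\mathcal W_2$. These inner products are bounded in $L^2$, so their expectations tend to zero. Thus $U_1x\perp\mathcal W_2$.

Now consider a longer word $WU_1$, and fix $\tau>0$. Approximate $x$ by a finite sum of generators $\xi_lw_l(U_2,\Pi)$. Refine $\Pi$ by announcing the nearest point to each $w_l$ in a fine net of the unit ball, with mesh independent of $d$. The net has $2^{O(d)}$ points, and the announcement depends only on $(U_2,\Pi)$. So the result is a record $\Pi'$ with
$$\mathcal K\subseteq\mathcal K'\subseteq\mathcal W_2,\qquad\operatorname{dist}_{\mathcal H}(x,\mathcal K')\le\tau.$$

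Let $x'$ be the projection of $x$ onto $\mathcal K'$. Then $x'\in\mathcal W_2\ominus\mathcal K$, so the base case gives $U_1x'\perp\mathcal W_2\supseteq\mathcal K'$. Also $U_1x'\in\mathcal W_1'$. Apply the induction hypothesis to $U_1x'\in\mathcal W_1'\ominus\mathcal K'$. It shows that $WU_1x'$ is orthogonal to $\mathcal W'_i\supseteq\mathcal W_i$ for $i=1,2$. Let $\tau\to0$. ∎

#### B.4.5 The implicit shifts

Let $P$ be the orthogonal projection of $\mathcal H$ onto $\mathcal K$. By the contraction mapping theorem, there are unique $\hat u,\hat v\in\mathcal K$ with
$$\hat v=P(e+\gamma U_1\hat u),\qquad\hat u=P(e+\gamma U_2\hat v).$$
Define the residuals and errors
$$a=e+\gamma U_1\hat u-\hat v,\quad b=e+\gamma U_2\hat v-\hat u,\quad\Delta^u=u^\star-\hat u,\quad\Delta^v=v^\star-\hat v,$$
and write $s^u=\|\Delta^u\|^2$ and $s^v=\|\Delta^v\|^2$. By construction, $a\in\mathcal W_1\ominus\mathcal K$ and $b\in\mathcal W_2\ominus\mathcal K$.

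**Lemma 7.** *We have $\Delta^u\perp\mathcal W_1$ and $\Delta^v\perp\mathcal W_2$. Moreover, a.s.,*
$$\langle\Delta^u,\Delta^v\rangle=0,\qquad s^v=\|a\|^2+\gamma^2s^u,\qquad s^u=\|b\|^2+\gamma^2s^v.\tag{9}$$

*Proof.* The errors satisfy $\Delta^v=a+\gamma U_1\Delta^u$ and $\Delta^u=b+\gamma U_2\Delta^v$. Iterating gives
$$\Delta^u=b+\gamma U_2a+\gamma^2U_2U_1b+\cdots,\qquad\Delta^v=a+\gamma U_1b+\gamma^2U_1U_2a+\cdots.$$
By Lemmas 4 and 6, every term of the first series is orthogonal to $\mathcal W_1$, and every term of the second is orthogonal to $\mathcal W_2$.

Take one term from each series and move all reflections onto the first term. If there are none, the pair is $(b,a)$ and Lemma 4 applies. Otherwise we obtain an alternating word covered by Lemma 6, paired with $a$ or $b$. In both cases the inner product in $\mathcal H$ is zero, also after inserting a multiplier. This proves the first identity in (9).

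Finally, $U_1\Delta^u\perp\mathcal W_1\ni a$ and $U_2\Delta^v\perp\mathcal W_2\ni b$. The other two identities follow. ∎

#### B.4.6 A scalar inequality

**Lemma 8.** *Let $\sigma_{-1}=\sigma_0,\sigma_1,\dots,\sigma_n$ be positive, with $\gamma^2\sigma_{t-1}<\sigma_t\le\sigma_{t-2}$ for $t\ge1$. If $\sigma_{n-1}\sigma_n\le\delta^4\sigma_0^2$ for some $\delta\in(0,1)$, then*
$$\prod_{t=1}^n\lambda_t\le4^{-F_n(\delta)},\qquad\text{where }\ \lambda_t=\frac{\sigma_t-\gamma^2\sigma_{t-1}}{\sigma_{t-2}-\gamma^2\sigma_{t-1}}.$$

*Proof.* Put $\ell_t=\ln(\sigma_{t-1}/\sigma_t)$ and $m_t=(\ell_{t-1}+\ell_t)/2$. The hypotheses give $\ell_0=0$, $\ell_t<\ln\gamma^{-2}$ and $m_t\ge0$. Hence $|\ell_t|<\ln\gamma^{-2}$. They also give $\sum_tm_t\ge2\ln\frac1\delta$.

We have $-\ln\lambda_t=\varphi(\ell_{t-1})-\varphi(-\ell_t)$. By concavity, $\varphi(0)-\varphi(-\ell_n)\ge\psi(\ell_n)/2$. Therefore
$$\begin{aligned}-\sum_{t=1}^n\ln\lambda_t&=\sum_{t=1}^{n-1}\psi(\ell_t)+\varphi(0)-\varphi(-\ell_n)\ \ge\ \sum_{t=1}^n\frac{\psi(\ell_{t-1})+\psi(\ell_t)}2\\&\overset{(6)}\ge\ \sum_{t=1}^n\psi(m_t)\ \ge\ n\,\psi\Big(\frac2n\ln\frac1\delta\Big)=F_n(\delta)\ln4.\end{aligned}$$
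The last inequality uses convexity and monotonicity of $\psi$. Its argument lies in the domain of $\psi$, because it is at most the average of the $m_t$. ∎

#### B.4.7 Completing the proof

**Step 1: dividing the transcript.** Let $\Pi_0$ be the trivial record.

- If $N<\infty$, put $k=N$ and $\theta=0$, and let $\Pi_t$ consist of the first $t$ messages.
- If $N=\infty$, fix a small $\eta>0$, put $k=\lceil B/\eta\rceil$ and $\theta=\sqrt{3\eta}$, and let $\Pi_t$ consist of the first $t\lceil\eta d\rceil$ bits.

In both cases $\Pi_k$ is the full transcript, which has at most $2^{Bd}$ values. A subscript $t$ marks the objects of Section B.4.5 for $\Pi_t$.

Lemma 3 with $\beta=0$ shows that $U_ie\perp\mathcal K_0$. So $\hat u_0=\hat v_0=e$, $a_0=\gamma U_1e$ and $b_0=\gamma U_2e$. By (9), a.s.,
$$s_0^u=s_0^v=s_0:=\frac{\gamma^2\|e\|^2}{1-\gamma^2}.$$

**Step 2: the increments.** Let $p_t=\hat u_t-\hat u_{t-1}$ and $q_t=\hat v_t-\hat v_{t-1}$. Both lie in $\mathcal K_t$. Since $p_t=\Delta^u_{t-1}-\Delta^u_t$, Lemma 7 gives $p_t\perp\mathcal W_{1,t-1}$. Similarly, $q_t\perp\mathcal W_{2,t-1}$.

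Both errors at time $t$ are orthogonal to $\mathcal K_t$. Expanding $0=\langle\Delta_t^u+p_t,\Delta_t^v+q_t\rangle$ therefore gives $\langle p_t,q_t\rangle=0$ a.s. So, a.s., the vectors $e,p_1,q_1,\dots,p_k,q_k$ are pairwise orthogonal, and
$$s_t^u=s^u_{t-1}-\|p_t\|^2,\qquad s_t^v=s^v_{t-1}-\|q_t\|^2.\tag{10}$$
We also have, a.s.,
$$|\langle U_1p_t,q_t\rangle|\le\theta\|p_t\|\|q_t\|,\qquad|\langle U_2q_t,p_t\rangle|\le\theta\|p_t\|\|q_t\|.\tag{11}$$
For $N=\infty$, this is Lemma 5. For $N<\infty$, suppose that worker 1 sends message $t$. Then $\mathcal K_t\subseteq\mathcal W_{1,t-1}$, so $p_t=0$. If worker 2 sends it, then $q_t=0$.

**Step 3: charging the increments.** From now on, take a sample from the Gram law of all the vectors named in this subsection and their images under $U_1,U_2$. Realize it by vectors in a Euclidean space. Let $\phi_t$ be the squared cosine between $q_t$ and $a_{t-1}$, and let $\phi'_t$ be that between $p_t$ and $b_{t-1}$. A cosine is taken to be zero if either vector vanishes.

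Let $w=(e,p_1,q_1,\dots,p_k,q_k)$. Its span is the orthogonal sum of
$$S=\operatorname{span}(e,p_1,\dots,p_k),\qquad S'=\operatorname{span}(q_1,\dots,q_k).$$
Let $Y=P_{S'}U_1|_S$ be the off-diagonal block of $M_1$. The function
$$M\mapsto\ln\det(I-M)+\ln\det(I+M)$$
is concave. It is unchanged by $M\mapsto-\Sigma M\Sigma$, where $\Sigma=I_S\oplus(-I_{S'})$. Averaging $M_1$ with its image removes the diagonal blocks, so
$$\det(I-M_1^2)\le\det(I-YY^\top)^2.$$

Take the normalized nonzero $q_t$ as a basis of $S'$. Then $I-YY^\top$ is the Gram matrix of their components orthogonal to $U_1S$. Hence
$$\det(I-YY^\top)=\prod_{t:\,q_t\ne0}\operatorname{dist}^2\Big(\frac{q_t}{\|q_t\|},\ U_1S+\operatorname{span}(q_1,\dots,q_{t-1})\Big).$$
The residuals satisfy
$$a_0=\gamma U_1e,\qquad a_t=a_{t-1}+\gamma U_1p_t-q_t.\tag{12}$$
So $a_{t-1}$ belongs to the subspace in the $t$-th factor, and that factor is at most $1-\phi_t$. This shows that $4^{-J_1(w)}\le\prod_t(1-\phi_t)$.

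Exchanging the workers gives $4^{-J_2(w)}\le\prod_t(1-\phi'_t)$. Since $w$ lies in $\mathcal K_k$, Lemma 3 yields
$$\prod_{t=1}^k(1-\phi_t)(1-\phi_t')\ge4^{-B}.\tag{13}$$

**Step 4: from angles to errors.** Put $\tau_t=\theta(\|p_t\|^2+\|q_t\|^2)$. By (10), $\sum_t\tau_t\le2\theta s_0$. Since $\langle a_t,q_t\rangle=0$, (11) and (12) give
$$\langle a_{t-1},q_t\rangle\ge\|q_t\|\big(\|q_t\|-\theta\|p_t\|\big).$$
Consequently,
$$\phi_t\|a_{t-1}\|^2\ge\big(\|q_t\|-\theta\|p_t\|\big)_+^2\ge\|q_t\|^2-\tau_t.$$

Let $\zeta=(1-\gamma^2)\varepsilon^2$. If $N=\infty$, take $\eta$ so small that $2\theta s_0<\zeta$. Then
$$\Lambda_t:=1-\frac{\|q_t\|^2}{\|a_{t-1}\|^2+\zeta}\ \ge\ \frac{(1-\phi_t)\|a_{t-1}\|^2+\zeta-\tau_t}{\|a_{t-1}\|^2+\zeta}\ \ge\ (1-\phi_t)\Big(1-\frac{\tau_t}\zeta\Big)>0.$$
The same bound, with $\phi'_t$, holds for $\Lambda'_t:=1-\|p_t\|^2/(\|b_{t-1}\|^2+\zeta)$. By (13),
$$\prod_{t=1}^k\Lambda_t\Lambda'_t\ge4^{-B}\Big(1-\frac{2\theta s_0}\zeta\Big)^2.\tag{14}$$

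**Step 5: using success.** We may project $\hat x$ onto the ball of radius $2/(\mu_1+\mu_2)$ about the origin, since this does not increase its error. The vector $\tilde v=c_{21}\hat x-c_{22}\nabla f_2(\hat x)$ is then a bounded function of $(U_2,\Pi_k)$. So $\tilde v\in\mathcal W_{2,k}$.

Whenever the protocol succeeds, $\|\tilde v-v^\star\|\le C_1\varepsilon$. This is a closed condition, so its Gram-law probability is at least $\delta_0$. Fix a sample that satisfies it together with all the almost sure statements. By Lemma 7,
$$s_k^v\le s_k^v+\|\tilde v-\hat v_k\|^2=\|\tilde v-v^\star\|^2\le C_1^2\varepsilon^2,\qquad s_k^u\le s_k^v/\gamma^2.$$
For a suitable constant $C\ge1$, it follows that
$$\max(s_k^u,s_k^v)+\varepsilon^2\le(C\varepsilon)^2s_0.\tag{15}$$

**Step 6: finitely many messages.** Suppose that worker 1 speaks first; the other case is symmetric. Put $\sigma_{-1}=\sigma_0=s_0+\varepsilon^2$. For $t\ge1$, let $\sigma_t=s_t^v+\varepsilon^2$ if $t$ is odd, and $\sigma_t=s_t^u+\varepsilon^2$ if $t$ is even.

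By (9), (10) and Step 2, the ratio $\lambda_t$ of Lemma 8 equals $\Lambda_t\Lambda'_t$, where one of the two factors is one. Its denominator is at least $\zeta$, and $0<\lambda_t\le1$. So by (15), Lemma 8 applies with $\delta=C\varepsilon$. Together with (14) for $\theta=0$, it gives $B\ge F_N(C\varepsilon)$.

**Step 7: arbitrarily many messages.** For $t=0,\dots,k$, put $\sigma_{2t-1}=s_t^v+\varepsilon^2$ and $\sigma_{2t}=s_t^u+\varepsilon^2$. By (9) and (10), for $t\ge1$,
$$\lambda_{2t-1}=\Lambda_t,\qquad\lambda_{2t}=1-\frac{\|p_t\|^2}{\|b_{t-1}\|^2+\gamma^2\|q_t\|^2+\zeta}\ge\Lambda_t'.$$
Again the denominators are positive and the ratios lie in $(0,1]$. Lemma 8, (14) and (15) give
$$4^{-B}\Big(1-\frac{2\sqrt{3\eta}\,s_0}{\zeta}\Big)^2\le4^{-F_{2k}(C\varepsilon)}\le4^{-F_\infty(C\varepsilon)}.$$
The numbers $B$, $C$, $s_0$ and $\zeta$ do not depend on $\eta$. Letting $\eta\to0$ gives $B\ge F_\infty(C\varepsilon)$. ∎
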